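# Alternating projections and unattained gaps in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The singularity degree bounds the convergence rate of alternating projections for a semidefinite feasibility problem, provided that the distance between the affine space and the cone is attained. We treat the remaining case. There the iterates grow like $k^\beta$, and the squared residual approaches its infimum like $k^{2\beta-1}$, for an exponent $\beta$ independent of the starting point. We determine which exponents occur. Among problems of all sizes whose primal and dual singularity degrees are at most $r$ and $s$, they are exactly the rational numbers in
$$\Big[\tfrac{1}{2^{r+1}+\sigma},\ \tfrac{2^s-1}{2^{s+1}-\sigma}\Big],$$
where $\sigma=0$ for weakly infeasible and $\sigma=1$ for strongly infeasible problems. Consequently, on every semidefinite feasibility problem of dual degree $s$, the residual vectors converge at the rate $\mathcal O\big(k^{-1/(2^{s+2}-2)}\big)$, and this is tight for each $s\ge1$. The exponents of a weakly infeasible problem and of its Farkas alternative sum to $1/2$. Outside a set of constraint spaces of codimension at least two, only the exponents $1/4$ and $1/3$ occur.

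**Key words:** Alternating projections, weak infeasibility, singularity degree, facial reduction, error bounds, semidefinite program

**AMS Subject Classification:** 90C22, 90C25, 65K10

## 1 Introduction

Let $\mathcal V$ be an affine subspace of symmetric matrices, and consider the feasibility problem
$$X\in\mathcal V\cap\mathcal S^n_+ .$$
Alternating projections generate points $X_k\in\mathcal V$ and $Y_k\in\mathcal S^n_+$. The differences $X_k-Y_k$ always tend to the *displacement vector* $D$, the least-norm element of $\operatorname{cl}(\mathcal V-\mathcal S^n_+)$. Combining Sturm's error bounds [22] with the analysis in [8], Drusvyatskiy, Li, and Wolkowicz [11, Theorem 2.4] proved a dichotomy. If $D$ is attained, the iterates converge at the rate $\mathcal O\big(k^{-1/(2^{d+1}-2)}\big)$, where $d$ is the singularity degree of $(\mathcal V-D,\mathcal S^n_+)$. If $D$ is not attained, their degree is infinite, and the theorem says only that the iterates are unbounded. The second case covers all weakly infeasible problems ($D=0$) and some strongly infeasible ones ($D\neq0$).

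In this note we give sharp rates in that case. We replace $d$ by two degrees that are always finite: a primal degree $r$ and a dual degree $s$. When $D$ is unattained, the asymptotics of the method are governed by one rational exponent $\beta$. Theorem 2.4 confines $\beta$ to an interval determined by $r$ and $s$, and Theorem 4.1 shows that every rational point of the interval occurs. We thereby obtain the bound
$$\|X_k-Y_k-D\|=\mathcal O\Big(k^{-\frac1{2^{s+2}-2}}\Big)$$
with no attainment hypothesis, and it is tight for every $s\geq 1$. When $D$ is attained, we recover the rate of [11] with $r\in\{d-1,d\}$ in place of $d$; we make no tightness claim there. We also compare a problem with its Farkas alternative. If $0\notin\mathcal V$ and both runs start from the least-norm points, then the product of the two residuals is at most $k^{-1/2}$, whatever the data. For weakly infeasible problems this order is exact.

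Later work on singularity-degree rates has, to our knowledge, assumed attainment. Ochiai, Sekiguchi, and Waki [18] showed that the rate of [11] is tight for $d=2$, and Nishijima, Li, and Lourenço [17] refined the error bounds for feasible problems. That infeasibility can accelerate projection methods was observed in [4]; see [23] for related rates for Dykstra's algorithm. Without attainment, Bauschke, Douglas, and Moursi [3] gave conditions under which the iterates converge in direction. This can fail for general nonexpansive maps [21]; for definable gradient flows, see [10].

Several of our ingredients are known. Sturm [22] bounded the norms of approximate solutions and approximate Farkas certificates of weakly infeasible systems, and our bounds on $\beta$ for $D=0$ are algorithmic counterparts of his. The description of weak infeasibility by facial reduction sequences is developed in [14, 15, 19]. Comparing an orbit with a semi-algebraic regularization path is an idea from stochastic games [5, 7], and the link between that path and gradient descent appears in [12].

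Section 2 establishes the rates. Section 3 identifies the typical exponents, and Section 4 shows that the bounds on $\beta$ are exact.

## 2 Sublinear rates without attainment

Let $\mathbf E$ be a Euclidean space, and write $P_Q$ for the projection onto a closed convex set $Q$. Fix a nonempty closed convex set $B$ and an affine subspace
$$\mathcal V=C+\mathcal L,\qquad C\in\mathcal L^\perp,$$
with $\mathcal L$ linear. Starting from $X_0\in\mathcal V$, the method sets
$$Y_k=P_B(X_k),\qquad X_{k+1}=P_{\mathcal V}(Y_k).$$
Let $D$ be the least-norm element of $\operatorname{cl}(\mathcal V-B)$, and define on $\mathcal V$ the convex function
$$g(X)=\tfrac12\operatorname{dist}^2(X,B)-\tfrac12\|D\|^2 .$$
Then $\inf g=0$, and $D$ is attained exactly when $g$ has a minimizer. We use $\lesssim$ and $\asymp$ for inequality and equality up to positive constants, which may depend on the data and on $X_0$.

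The gradient $\nabla g(X)=P_{\mathcal L}(X-P_BX)$ is $1$-Lipschitz, and $X_{k+1}=X_k-\nabla g(X_k)$. The usual estimates for the gradient method therefore apply. The values $g(X_k)$ are nonincreasing, and for all $X\in\mathcal V$ and $i<k$,
$$2\big(g(X_{k+1})-g(X)\big)\le\|X_k-X\|^2-\|X_{k+1}-X\|^2,\tag{2.1}$$
$$g(X_k)\le g(X)+\frac{\|X_i-X\|^2}{2(k-i)}.\tag{2.2}$$

For $\lambda>0$ put
$$\Phi(\lambda)=\min_{X\in\mathcal V}\ g(X)+\frac1{2\lambda}\|X-C\|^2 .$$
Let $X(\lambda)$ be the minimizer, and set $Z(\lambda)=P_B(X(\lambda))-X(\lambda)$. The optimality condition reads
$$-\nabla g(X(\lambda))=P_{\mathcal L}Z(\lambda)=\frac{X(\lambda)-C}{\lambda}.\tag{2.3}$$
Always $\Phi(\lambda)\to0$ as $\lambda\to\infty$, and $\Phi(\lambda)=\mathcal O(1/\lambda)$ if $D$ is attained. Our first tool transfers the asymptotics of this path to the iterates.

**Proposition 2.1 (Escape exponent).** *Suppose that $B$ is semi-algebraic and $D$ is not attained. There are a rational $\beta\in(0,\frac12)$ and a nonzero $U\in\mathcal L$ such that, for every $X_0$,*
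$$k^{-\beta}X_k\to U,\qquad g(X_k)\sim\frac{\beta^2\|U\|^2}{1-2\beta}\,k^{2\beta-1}.\tag{2.4}$$
*Moreover $(\beta\lambda)^{-\beta}X(\lambda)\to U$ and $g(X(\lambda))\asymp\Phi(\lambda)\asymp\lambda^{2\beta-1}$, while*
$$g(X_k)\sim2\beta^{2-2\beta}\,\Phi(k),\qquad Y_k-X_k=Z(k/\beta)+o(k^{\beta-1/2}).\tag{2.5}$$

*Proof.* The curve $X(\cdot)$ is semi-algebraic. It therefore has a Puiseux expansion at infinity, which can be differentiated termwise [6]. If it were bounded, it would converge, and by (2.3) its limit would minimize $g$. Hence
$$X(\lambda)=\lambda^\beta(u+o(1)),\qquad X'(\lambda)=\beta\lambda^{\beta-1}(u+o(1))$$
for a rational $\beta>0$ and a nonzero $u\in\mathcal L$. By (2.3), the derivative of $g(X(\lambda))$ is asymptotic to $-\beta\|u\|^2\lambda^{2\beta-2}$. Since $0\le g(X(\lambda))\le\Phi(\lambda)\to0$, we get $\beta<\frac12$ and
$$g(X(\lambda))\sim\frac{\beta\|u\|^2}{1-2\beta}\lambda^{2\beta-1},\qquad \Phi(\lambda)\sim\frac{\|u\|^2}{2(1-2\beta)}\lambda^{2\beta-1}.$$

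Put $U=\beta^{-\beta}u$ and $\tilde X_k=X(k/\beta)$. Both $\tilde X_{k+1}-\tilde X_k$ and $-\nabla g(\tilde X_k)$ equal $\beta k^{\beta-1}(U+o(1))$. Thus $\tilde X_{k+1}=P_{\mathcal V}P_B\tilde X_k+o(k^{\beta-1})$. Projections are nonexpansive, so summing the errors gives $X_k-\tilde X_k=o(k^\beta)$.

It follows that $\langle\nabla g(\tilde X_k),X_k-\tilde X_k\rangle=o(k^{2\beta-1})$, and convexity gives $g(X_k)\ge g(\tilde X_k)-o(k^{2\beta-1})$. Conversely, fix $\eta\in(0,1)$ and apply (2.2) with $i=\lfloor\eta k\rfloor$ and $X=\tilde X_i$. This gives $g(X_k)\le g(\tilde X_i)+o(k^{2\beta-1})$. Letting $\eta\to1$ shows that $g(X_k)\sim g(\tilde X_k)$, which yields both formulas for $g(X_k)$.

Finally, $\frac12\operatorname{dist}^2(\cdot,B)$ is convex on $\mathbf E$ with $1$-Lipschitz gradient $I-P_B$. By [16, Theorem 2.1.5],
$$\tfrac12\|Y_k-X_k-Z(k/\beta)\|^2\le g(X_k)-g(\tilde X_k)-\langle\nabla g(\tilde X_k),X_k-\tilde X_k\rangle=o(k^{2\beta-1}).\qquad\square$$

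We call $\beta$ the *exponent* of the problem.

From now on $\mathbf E=\mathcal S^n$, with the trace inner product, and $B=\mathcal S^n_+$. We write $\mathcal G^*=\{Z:\langle Z,X\rangle\ge0\ \text{for all }X\in\mathcal G\}$ for the dual of a cone $\mathcal G$. Set $\sigma=0$ if $D=0$, and $\sigma=1$ otherwise.

By Moreau's decomposition, $-D$ is the projection of $-C$ onto $\mathcal L^\perp\cap\mathcal S^n_+$. In particular $-D\succeq0$, the matrix $D$ is orthogonal to every point of $\mathcal V-D$, and $C-D\in(\mathcal L^\perp\cap\mathcal S^n_+)^*$. For $X\in\mathcal V$ and $Y=P_{\mathcal S^n_+}X$, expanding the square gives
$$2g(X)=\|X-Y-D\|^2+2\langle-D,Y\rangle,\tag{2.6}$$
where both terms are nonnegative.

We will also use the dual formula
$$2\Phi(\lambda)=\max_{Z\succeq0}\ 2\langle D-C,Z\rangle-\|Z+D\|^2-\lambda\|P_{\mathcal L}Z\|^2,\tag{2.7}$$
in which $Z(\lambda)$ is the maximizer. To verify it, let $Z\succeq0$ and $X\in\mathcal V$, and add the inequalities
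$$\operatorname{dist}^2(X,\mathcal S^n_+)\ge-2\langle Z,X\rangle-\|Z\|^2,\qquad \lambda^{-1}\|X-C\|^2\ge2\langle Z,X-C\rangle-\lambda\|P_{\mathcal L}Z\|^2 .$$
By (2.3), both are equalities at $(X(\lambda),Z(\lambda))$.

We next recall facial reduction [9]. A *chain of length $j$* for an affine subspace $\mathcal A$ is a sequence of faces $\mathcal G_0\supseteq\dots\supseteq\mathcal G_j$ of $\mathcal S^n_+$ with
$$\mathcal G_i=\mathcal G_{i-1}\cap Z_i^\perp,\qquad Z_i\in\mathcal G_{i-1}^*,\qquad \langle Z_i,X\rangle=0\ \text{ for all }X\in\mathcal A .$$
Each of these faces contains $\mathcal A\cap\mathcal G_0$. Call a face $\mathcal G$ *terminal* for $\mathcal A$ if $\mathcal A$ meets $\operatorname{ri}\mathcal G$ or lies at positive distance from $\mathcal G$. If $\mathcal G$ is not terminal, proper separation [20, Theorem 20.2] supplies a step to a strictly smaller face. So a terminal face can always be reached.

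**Definition 2.2 (Primal and dual degrees).** The *primal degree* $r$ is the least length of a chain for $\mathcal V-D$ that starts at $\mathcal F:=\mathcal S^n_+\cap D^\perp$ and ends at a terminal face. The *dual degree* $s$ is the least length of a chain for $\mathcal L^\perp$ that starts at $\mathcal S^n_+$ and ends at a face $\mathcal G$ with $(\mathcal V-D)\cap\mathcal G^*\ne\emptyset$.

Thus $s=0$ exactly when $D$ is attained. Moreover, $s$ is at most the singularity degree of $(\mathcal L^\perp,\mathcal S^n_+)$, and hence finite. Indeed, if such a chain reaches a face $\mathcal G$ whose relative interior meets $\mathcal L^\perp$, then by [20, Corollary 16.4.2],
$$C-D\in(\mathcal L^\perp\cap\mathcal G)^*=\mathcal L+\mathcal G^* .$$

When $D$ is attained, the degree $d$ of [11] is defined like $r$, except that the chain starts at $\mathcal S^n_+$. Then
$$r\le d\le r+1 .$$
For the first inequality, intersect a shortest such chain with $\mathcal F$. Its last face is unchanged, because that face has a relative interior point in $(\mathcal V-D)\cap\mathcal S^n_+\subseteq\mathcal F$. For the second, use $-D$ as the first step.

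The following estimate is the core of Sturm's argument [22]. We include the short proof because we need it on unbounded sets.

**Lemma 2.3 (Sturm's estimate).** *If $\mathcal G$ is a face of $\mathcal S^n_+$ and $Z\in\mathcal G^*$, then*
$$\operatorname{dist}^2(Y,\mathcal G\cap Z^\perp)\lesssim\|Y\|\langle Z,Y\rangle\qquad\text{for all }Y\in\mathcal G.\tag{2.8}$$
*For any chain of length $j$ for $\mathcal A$,*
$$\operatorname{dist}(X,\mathcal G_j)\lesssim\|X\|^{1-2^{-j}}\operatorname{dist}(X,\mathcal G_0)^{2^{-j}}\qquad\text{for all }X\in\mathcal A.\tag{2.9}$$

*Proof.* The face $\mathcal G$ consists of the positive semidefinite matrices with range in some subspace. The compression of $Z$ to that subspace is positive semidefinite. Partition $Y$ according to its kernel (index 1) and range (index 2). Then $\operatorname{tr}Y_{22}\lesssim\langle Z,Y\rangle$ and $\|Y_{12}\|^2\le\operatorname{tr}Y_{11}\operatorname{tr}Y_{22}$, which gives (2.8).

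For $X\in\mathcal A$, take $Y=P_{\mathcal G_{i-1}}X$. Both $\|Y\|$ and $\|X-Y\|$ are at most $\|X\|$, and $\langle Z_i,Y\rangle=\langle Z_i,Y-X\rangle$. Hence $\operatorname{dist}^2(X,\mathcal G_i)\lesssim\|X\|\operatorname{dist}(X,\mathcal G_{i-1})$, and (2.9) follows by induction. $\square$

We can now state the main result.

**Theorem 2.4 (Rates of alternating projections for every SDP).** *Let $\mathcal V\subseteq\mathcal S^n$ be an affine subspace with primal degree $r$ and dual degree $s$. Exactly one of the following holds.*

1. *We have $s\ge1$, so $D$ is not attained. There are a rational $\beta$ and a nonzero $U\in\mathcal L\cap\mathcal S^n_+$, independent of $X_0$, such that*
$$k^{-\beta}X_k\to U,\qquad\|X_k-Y_k\|^2-\|D\|^2\sim\frac{2\beta^2\|U\|^2}{1-2\beta}\,k^{2\beta-1},$$
*and*
$$\frac1{2^{r+1}+\sigma}\ \le\ \beta\ \le\ \frac{2^s-1}{2^{s+1}-\sigma}.\tag{2.10}$$

2. *We have $s=0$, so $D$ is attained. The iterates converge at the rate $\mathcal O\big(k^{-1/(2^{r+1}-2)}\big)$ if $r\ge1$, and linearly if $r=0$.*

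*In both cases,*
$$\|X_k-Y_k-D\|=\begin{cases}\mathcal O\big(k^{-1/2^{s+1}}\big)&\text{if }D=0,\\[2pt] \mathcal O\big(k^{-1/(2^{s+2}-2)}\big)&\text{if }D\ne0.\end{cases}\tag{2.11}$$

*Proof.* Combine (2.6) with (2.8), applied to $\mathcal G=\mathcal S^n_+$ and $Z=-D$. This gives
$$\operatorname{dist}^2(X-D,\mathcal F)\lesssim(1+\sigma\|X\|)\,g(X)\qquad\text{for all }X\in\mathcal V.\tag{2.12}$$
Let $\mathcal F_r$ be the last face of a chain realizing the primal degree.

Suppose first that $s\ge1$. The asymptotic formulas come from Proposition 2.1, and $U\succeq0$ because $k^{-\beta}Y_k\to U$. Since $\mathcal V-D$ misses $\mathcal S^n_+$, it lies at positive distance from the terminal face $\mathcal F_r$. Raise (2.9) to the power $2^{r+1}$ and use (2.12) to obtain
$$1\lesssim\|X_k-D\|^{2^{r+1}-2}\,(1+\sigma\|X_k\|)\,g(X_k)\asymp k^{\beta(2^{r+1}+\sigma)-1}.$$
This is the lower bound in (2.10).

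For the upper bound, let $\mathcal G$ be the last face of a chain realizing the dual degree. Choose $A\in(\mathcal V-D)\cap\mathcal G^*$ and put $\gamma=2^{-s}$. Since $A+D-C\in\mathcal L$, every $Z\succeq0$ satisfies
$$\langle D-C,Z\rangle=\langle A+D-C,P_{\mathcal L}Z\rangle-\langle A,Z\rangle\lesssim\|P_{\mathcal L}Z\|+\operatorname{dist}(Z,\mathcal G).$$
The matrix $P_{\mathcal L^\perp}Z$ is within $\|P_{\mathcal L}Z\|$ of $Z$, and hence of $\mathcal S^n_+$. Applying (2.9) to it gives
$$\langle D-C,Z\rangle\lesssim\|Z\|^{1-\gamma}\|P_{\mathcal L}Z\|^\gamma .$$

Now take $Z=Z(\lambda)$. By (2.7), the left side is at least $\Phi(\lambda)\asymp\lambda^{2\beta-1}$. By (2.3), $\|P_{\mathcal L}Z\|\asymp\lambda^{\beta-1}$. Also $\|Z\|^2=\|D\|^2+2g(X(\lambda))\asymp\lambda^{(1-\sigma)(2\beta-1)}$. Comparing exponents yields
$$2\beta-1\le(1-\gamma)(1-\sigma)(\beta-\tfrac12)+\gamma(\beta-1).$$
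For $\sigma=0$ this says $\beta\le(1-\gamma)/2$, and for $\sigma=1$ it says $\beta\le(1-\gamma)/(2-\gamma)$. This proves (2.10). By (2.6), $\|X_k-Y_k-D\|=\mathcal O(k^{\beta-1/2})$, and (2.11) follows.

Suppose next that $s=0$. Then (2.2) and (2.6) give (2.11) directly. The minimizers of $g$ form the set $S=D+\big((\mathcal V-D)\cap\mathcal F_r\big)$, and $X_k$ converges to a point $\bar X\in S$ by [1]. Two closed convex sets whose relative interiors meet satisfy a linear error bound on bounded sets [2]. This applies to $\mathcal V-D$ and $\mathcal F_r$. With (2.9) and (2.12), it shows that $\delta_k:=\operatorname{dist}^2(X_k,S)$ satisfies $\delta_k^{2^r}\lesssim g(X_k)$.

Taking $X=P_SX_k$ in (2.1), we get
$$\delta_{k+1}+c\,\delta_{k+1}^{2^r}\le\delta_k$$
for some $c>0$. If $r=0$, the decay is geometric. Otherwise put $\theta=2^r-1$. As long as $\delta_{k+1}>0$,
$$\delta_{k+1}^{-\theta}-\delta_k^{-\theta}\ge\delta_{k+1}^{-\theta}\big(1-(1+c\,\delta_{k+1}^\theta)^{-\theta}\big),$$
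and the right side is bounded below by a positive constant. Hence $\delta_k=\mathcal O(k^{-1/\theta})$. Finally, the distance from $X_k$ to each point of $S$ is nonincreasing, so $\|X_k-\bar X\|\le2\sqrt{\delta_k}$. The same bound holds for $Y_k$ by nonexpansiveness. $\square$

The gain in case 2 can be strict. For $\mathcal V=\big\{\big(\begin{smallmatrix}1&x\\x&-1\end{smallmatrix}\big):x\in\mathbf R\big\}$ we have $d=1$ and $r=0$, so the bound $\mathcal O(k^{-1/2})$ is replaced by linear convergence.

When $D=0$, the two sides of (2.10) are exchanged by $\beta\mapsto\frac12-\beta$ and $r\leftrightarrow s$. The next result explains this symmetry. For $0\notin\mathcal V$, the *Farkas alternative* of $\mathcal V$ is
$$\mathcal V^\dagger=\{Z:\langle X,Z\rangle=-1\text{ for all }X\in\mathcal V\}=\{Z\in\mathcal L^\perp:\langle C,Z\rangle=-1\}.$$
We have $\mathcal V^{\dagger\dagger}=\mathcal V$. By strong separation, either problem is strongly infeasible exactly when the other is feasible. So $\mathcal V$ is weakly infeasible exactly when $\mathcal V^\dagger$ is. A dagger will mark objects belonging to $\mathcal V^\dagger$.

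**Theorem 2.5 (Reciprocity).** *Suppose that $0\notin\mathcal V$.*

1. *If $X_0=C$ and $X_0^\dagger=C^\dagger$, then for all $k\ge1$,*
$$\|X_k-Y_k\|\cdot\|X_k^\dagger-Y_k^\dagger\|\le k^{-1/2}.$$

2. *Suppose that $\mathcal V$ is weakly infeasible with exponent $\beta$, and let $\alpha$ be the exponent of $\mathcal V^\dagger$. Then $\alpha+\beta=\frac12$. For all starting points,*
$$\sqrt k\,\|X_k-Y_k\|\cdot\|X_k^\dagger-Y_k^\dagger\|\to2\alpha^{1-\alpha}\beta^{1-\beta},\qquad\frac{Y_k-X_k}{\|Y_k-X_k\|}\to\frac{U^\dagger}{\|U^\dagger\|}.$$

*Proof.* Put $\Psi=2\Phi+\|D\|^2$. In part 1, inequality (2.2) gives $\|X_k-Y_k\|^2\le\Psi(k)$, and likewise for $\mathcal V^\dagger$. So we may assume $\Psi>0$. By (2.7),
$$\Psi(\lambda)=\max_{Z\succeq0}\ -2\langle C,Z\rangle-\|Z\|^2-\lambda\|P_{\mathcal L}Z\|^2 .$$
Maximizing first along rays, we obtain
$$\frac1{\Psi(\lambda)}=\min\big\{\|Z\|^2+\lambda\|P_{\mathcal L}Z\|^2:\ Z\succeq0,\ \langle C,Z\rangle=-1\big\}.\tag{2.13}$$
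The minimizer $\bar Z$ is a positive multiple of $Z(\lambda)$. On the other hand, by definition,
$$\lambda\Psi^\dagger(\lambda)=\min\big\{\|X-C^\dagger\|^2+\lambda\|X-Z\|^2:\ X\in\mathcal V^\dagger,\ Z\succeq0\big\}.\tag{2.14}$$
The matrix $\bar X=P_{\mathcal L^\perp}\bar Z$ lies in $\mathcal V^\dagger$ and satisfies $\|\bar X-C^\dagger\|\le\|\bar Z\|$. Testing (2.14) with $(\bar X,\bar Z)$ gives $\lambda\Psi\Psi^\dagger\le1$. This proves part 1.

For part 2, let $(X,Z)$ minimize (2.14), so that $X=X^\dagger(\lambda)$. As $\lambda\to\infty$, we have $\|X\|\to\infty$ and $\|X-Z\|\to0$. Therefore $\langle C,Z\rangle\to-1$ and $\|Z\|\sim\|X-C^\dagger\|$. Also $\|P_{\mathcal L}Z\|\le\|X-Z\|$. Testing (2.13) with the appropriate multiple of $Z$ shows that $\lambda\Psi\Psi^\dagger\ge1-o(1)$. Hence $\lambda\Psi\Psi^\dagger\to1$, which forces $\alpha+\beta=\frac12$. The first limit follows from (2.5), which gives $\|X_k-Y_k\|^2\sim2\beta^{2-2\beta}\Psi(k)$.

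We have also shown that $(\bar X,\bar Z)$ is optimal in (2.14) up to a factor $1+o(1)$. By strong convexity,
$$\|\bar X-X^\dagger(\lambda)\|^2=o(\lambda\Psi^\dagger)=o(\lambda^{2\alpha}).$$
Moreover $\|\bar Z-\bar X\|^2\le1/(\lambda\Psi)\to0$. So the direction of $Z(\lambda)$ tends to that of $U^\dagger$. Since $\|Z(\lambda)\|\asymp\lambda^{\beta-1/2}$, the second limit follows from (2.5). $\square$

In particular, for the starting points in part 1, one of the two residuals is at most $k^{-1/4}$, whatever the singularity degrees. In part 2, the matrix $U^\dagger$ is positive semidefinite and orthogonal to $\mathcal V$, so the normalized residual converges to a facial reduction certificate.

## 3 Typical degrees and rates when the gap is not attained

For almost all constraint maps, the displacement vector is attained [11, Proposition 3.1]. Apart from trivial dimensions, the subspaces for which attainment can fail have a hypersurface as their Zariski closure [13]. To describe typical failure, we should therefore discard only sets of codimension at least two. Put $N=n(n+1)/2$.

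**Proposition 3.1 (The degrees are typically minimal).** *Fix $1\le m\le N-1$. In the Grassmannian of $m$-dimensional subspaces of $\mathcal S^n$, there is a semi-algebraic set $\Sigma$ of codimension at least two with the following property. If $\mathcal L\notin\Sigma$, then every translate of $\mathcal L$ with unattained displacement has $s=1$ and $r=1-\sigma$.*

*Proof.* Let $\Sigma$ consist of those $\mathcal L$ for which there are unit-norm matrices $U\in\mathcal L\cap\mathcal S^n_+$ and $Z\in\mathcal L^\perp\cap\mathcal S^n_+$ with $\operatorname{rank}U+\operatorname{rank}Z<n$. Such matrices satisfy $UZ=0$. Thus the map $(U,Z,a,b)\mapsto aU-bZ$, for $a,b>0$, is injective and takes values among the singular matrices. The pairs $(U,Z)$ therefore form a set of dimension at most $N-3$. For each pair, the subspaces with $U\in\mathcal L\subseteq Z^\perp$ form a set of dimension $(m-1)(N-m-1)$. Adding these gives $\dim\Sigma\le m(N-m)-2$.

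Now let $\mathcal L\notin\Sigma$, and suppose that $D$ is unattained. Take $U$ from Theorem 2.4. If $\sigma=1$, put $Z=-D$. If $\sigma=0$, then $\mathcal S^n_+$ is not terminal for $\mathcal V$, and we take a nonzero $Z\succeq0$ orthogonal to $\mathcal V$. In either case $Z\in\mathcal L^\perp$, so the ranges of $U$ and $Z$ are orthogonal complements.

In particular $Z\in\operatorname{ri}(\mathcal S^n_+\cap U^\perp)$, and hence $s=1$. Likewise $U$ lies in the relative interior of $\mathcal G=\mathcal S^n_+\cap Z^\perp$. If $\mathcal V-D$ met the span of $\mathcal G$, then adding a large multiple of $U$ would give a point of $(\mathcal V-D)\cap\mathcal G$, which is impossible. Disjoint affine subspaces are at positive distance, so $\mathcal G$ is terminal. For $\sigma=1$ we have $\mathcal G=\mathcal F$ and $r=0$. For $\sigma=0$ we get $r=1$. $\square$

For these degrees, the interval (2.10) is a single point.

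**Corollary 3.2 (Typical exponents).** *Let $\mathcal L\notin\Sigma$, and suppose that $D$ is not attained. Then, from every starting point:*

- *if the problem is weakly infeasible, $\|X_k\|\asymp k^{1/4}$ and $\|X_k-Y_k\|\asymp k^{-1/4}$;*
- *if it is strongly infeasible, $\|X_k\|\asymp k^{1/3}$ and $\|X_k-Y_k\|-\|D\|\asymp k^{-1/3}$.*

## 4 Verifying that the bounds are exact

We now prove the converse of (2.10). The examples are built from $2\times2$ blocks, in the manner of Sturm's worst-case example and the usual conic representations of geometric means.

**Theorem 4.1 (All exponents occur).** *Let $\sigma\in\{0,1\}$, let $r\ge1-\sigma$ and $s\ge1$ be integers, and let $\beta$ be a rational number satisfying (2.10). There is a semidefinite feasibility problem with unattained displacement, this value of $\sigma$, primal degree at most $r$, dual degree at most $s$, and exponent $\beta$. Moreover, from every starting point,*
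$$\|X_k-Y_k-D\|\asymp k^{\beta-1/2}.$$

If $\beta$ is the right endpoint of (2.10), then Theorem 2.4 forces the dual degree to equal $s$. So both rates in (2.11) are attained for every $s\ge1$.

*Proof.* We first build a problem with the required exponent and dual degree. We then lower the primal degree by adding a direct summand.

*Step 1: prescribing the exponent and the dual degree.* Write $2\beta=p/q$ with integers $0<p<q$. Consider block diagonal matrices with blocks
$$\begin{pmatrix}h_{i-1}&h_i\\h_i&h_{i+1}\end{pmatrix}\ (1\le i<q),\qquad\begin{pmatrix}y&z_j\\z_j&z_{j-1}\end{pmatrix}\ (1\le j\le s),\qquad\text{where }z_s=h_p.\tag{4.1}$$
Let $\mathcal L^\perp$ be the space of such matrices with $h_0=z_0=0$. Let $H$ and $J$ be its elements with $h_p=1$ and $y=1$, respectively, and all other variables zero. Put $C=-H-\sigma J$.

On $\mathcal L^\perp\cap\mathcal S^n_+$ we have $h_1=\dots=h_{q-1}=0$. Thus $H$ is orthogonal to this cone, while $J$ belongs to it. Hence $D=-\sigma J$ and $D-C=H$.

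To bound the dual degree, first expose the diagonal entry $z_0$. On the resulting face, the off-diagonal entry $z_1$ vanishes. The linear equation identifying it with the diagonal entry $z_1$ of the next block then exposes that entry, and so on. After $s$ steps we reach a face $\mathcal G$ with $h_p=z_s=0$ on $\mathcal L^\perp\cap\operatorname{span}\mathcal G$. Therefore $H\in\mathcal L+\mathcal G^\perp$, and $\mathcal V-D=-H+\mathcal L$ meets $\mathcal G^*$. The dual degree is thus at most $s$.

We next show that $\Phi(\lambda)\asymp\lambda^{2\beta-1}$. For $Z\succeq0$, put $\varepsilon=\|P_{\mathcal L}Z\|$ and $\rho=\|Z+D\|$, so that $\varepsilon\le\rho$. Let $h_i$ be the coordinates of $P_{\mathcal L^\perp}Z$, and set $a_i=|h_i|+\varepsilon$. Since $P_{\mathcal L^\perp}Z\succeq-\varepsilon I$, we have $a_i\le2\sqrt{a_{i-1}a_{i+1}}$. Thus the sequence $2^{i^2}a_i$ is log-convex. As $a_0=\varepsilon$ and $a_q\le2\rho$, it follows that
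$$\langle H,Z\rangle\lesssim\varepsilon^{1-2\beta}\rho^{2\beta}\le\lambda^{\beta-1/2}\sqrt{\rho^2+\lambda\varepsilon^2}.\tag{4.2}$$
Substituting into (2.7) gives $\Phi(\lambda)\lesssim\lambda^{2\beta-1}$.

For the reverse inequality, let $\lambda\ge1$ and $\eta\in(0,1)$. Take $Z$ of the form (4.1) with
$$h_i=\eta\,\lambda^{\beta-1+i/(2q)}\quad(0\le i\le q),\qquad y=\begin{cases}h_q&\text{if }\sigma=0,\\1&\text{if }\sigma=1,\end{cases}\qquad z_j=y\,(h_p/y)^{2^{s-j}}\quad(0\le j\le s).$$
Every block is positive semidefinite of rank one. We have $h_p=\eta\lambda^{2\beta-1}$, and all entries of $Z+D$ are at most $h_q=\eta\lambda^{\beta-1/2}$ in absolute value.

We claim that $z_0\le h_0$. For $\sigma=0$, this amounts to $2^s(\frac12-\beta)\ge\frac12$. For $\sigma=1$, it follows from $2^s(1-2\beta)\ge1-\beta$. In each case the condition is the upper bound in (2.10). Hence $\|P_{\mathcal L}Z\|\le2\eta\lambda^{\beta-1}$, and (2.7) gives
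$$2\Phi(\lambda)\ge(2\eta-c\eta^2)\lambda^{2\beta-1},$$
with $c$ independent of $\eta$ and $\lambda$. Fixing a small $\eta$ proves that $\Phi(\lambda)\asymp\lambda^{2\beta-1}$. As $\Phi$ is not $\mathcal O(1/\lambda)$, the displacement is unattained, and the exponent is $\beta$.

Finally, apply the first inequality of (4.2) to $Z(\lambda)$. Here $\langle H,Z(\lambda)\rangle\ge\Phi(\lambda)$ by (2.7), and $\varepsilon\asymp\lambda^{\beta-1}$ by (2.3). We deduce that $\|Z(\lambda)+D\|\gtrsim\lambda^{\beta-1/2}$. Together with (2.5) and (2.6), this gives $\|X_k-Y_k-D\|\asymp k^{\beta-1/2}$.

*Step 2: a problem with small primal degree.* Put $\ell=r+\sigma\ge1$. Let $\mathcal V$ now consist of the block diagonal matrices with blocks
$$\begin{pmatrix}x&z_{j-1}\\z_{j-1}&z_j\end{pmatrix}\ (1\le j\le\ell),\qquad z_0=1,\quad z_\ell=-\sigma .$$
Let $E$ be the matrix unit in the last diagonal position. For $x\ge1$ and $z_j=x^{1-2^j}$ ($j<\ell$), the corresponding matrix $X$ satisfies
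$$X+(\sigma+x^{1-2^\ell})E\succeq0 .$$
Every matrix in $\mathcal V$ is at distance at least $\sigma$ from the cone, so $D=-\sigma E$.

On $\mathcal V-D$ the last diagonal entry is zero. As in Step 1, we expose the diagonal entries $z_\ell,\dots,z_1$ in turn. This leads to a face on which the entry $z_0$ vanishes, whereas it equals $1$ on $\mathcal V-D$. So $D$ is unattained. For $\sigma=1$, the first of these steps produces $\mathcal F$ and is not counted. The primal degree is therefore at most $r$.

The coefficient matrix of $x$ belongs to $\mathcal L\cap\mathcal S^n_+$. It exposes the face supported on the second coordinates of the blocks. The point of $\mathcal V-D$ with all free variables zero is orthogonal to this face. So the dual degree is one.

The matrices $X$ above satisfy $\|X\|\asymp x$ and $g(X)\lesssim x^{-a}$, where $a=(2-\sigma)(2^\ell-1)$. Taking $x=\lambda^{1/(a+2)}$ gives $\Phi(\lambda)\lesssim\lambda^{2/(a+2)-1}$. The exponent of this problem is therefore at most
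$$\frac1{a+2}=\frac1{2^{r+1}+\sigma}\le\beta .$$

*Step 3: the direct sum.* Take the block diagonal sum of the two problems. Its displacement is the sum of their displacements, and the iteration decouples. Hence its exponent is $\beta$, and $\|X_k-Y_k-D\|\asymp k^{\beta-1/2}$. The primal chain of Step 2, with its exposing matrices padded by zeros, shows that the primal degree is at most $r$. Running the two dual chains side by side shows that the dual degree is at most $s$. $\square$
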